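# How Long Must Hybrid Reinforcement Learning Keep Its Offline Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid reinforcement learning (RL) algorithms with provable gains in linear MDPs rely on access to their offline data until learning ends. In practice one would rather save a checkpoint and delete the data. We determine what this costs. Suppose that ample offline data leave $d_{\rm on}$ of the $d$ feature directions uncovered, and that they are erased after $T_0$ of $T$ online episodes of length $H$. Under a reachability condition and after polynomial burn-ins, the minimax regret is

$$\tilde\Theta\Big(\sqrt{H^3T}\,\min\Big\{d,\ d_{\rm on}\sqrt{1+d^2H/T_0}\Big\}\Big).$$

The data must therefore be kept for about $d^2H$ episodes, however long learning continues. If they are erased before the first episode, then in the worst case no checkpoint of up to roughly $T/d^2$ bits improves on learning from scratch. Our algorithm runs in polynomial time and saves only $\tilde O(H(d+d_{\rm on}^2))$ bits. Without reachability, it needs the data for $d^2\,\mathrm{poly}(d_{\rm on},H)$ episodes.

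## 1 Introduction

In hybrid RL, an agent receives logged trajectories and may also interact with the environment. Logged data help even when they cover only part of the problem. This has been shown for tabular MDPs (G. Li et al., 2023), linear bandits (Vijayan et al., 2026), linear MDPs (Wagenmaker and Pacchiano, 2023), and more general models (Tan and Xu, 2024; Huang et al., 2025). For linear MDPs, Tan, Fan and Wei (2024) show that ample data lower the online minimax regret $\sqrt{d^2H^3T}$ to $\sqrt{d_{\rm on}dH^3T}$.

These guarantees assume that the dataset stays available. In a tabular MDP or a linear bandit this is harmless, because counts or regression statistics summarize it. A linear MDP has a nonparametric transition kernel. Each new value function is backed up by evaluating it at every logged next state. When the data are large, proprietary or subject to deletion deadlines, we must ask:

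> *When can the offline data be deleted without losing the statistical benefit of hybrid RL?*

### 1.1 Using offline data: two approaches

**The replay approach.** Logged episodes remain in the regression sample, as in Song et al. (2023), Ball et al. (2023), and the analysis of HYRULE by Tan, Fan and Wei (2024). Their other algorithm, RAPPEL, also needs the data until the end, since it plans after exploring.

**The checkpoint approach.** One pre-trains, saves some parameters, and fine-tunes without the data. Z. Zhou et al. (2024) study this empirically. They obtain good results with a short warm-up that takes place after the data are discarded. The closest published theory we know is that of S. Li and Zhang (2026), who show that a given pre-trained Q-function may leave the online lower bound intact. This leaves open what a well-designed checkpoint can do, and when it should be made.

### 1.2 Our contributions

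We interpolate between the two approaches with a *retention time* $T_0$ and a checkpoint of $B$ bits.

- We give an algorithm, *Learn, Extract, THen Erase* (LETHE), for which erasure costs a factor $\sqrt{1+d^2H/T_0}$ in regret (Theorem 1). With enough retention, it also removes the ambient dimension from both terms of the HYRULE bound.
- We prove that this factor is necessary for every way of computing the checkpoint, unless $B$ is nearly linear in $T$ (Theorem 2). The lower bound holds even if the agent initially knows the covered transitions exactly.

| | Regret | Offline data kept for |
|---|---|---|
| He et al. (2023) | $\sqrt{d^2H^3T}$ | none used |
| Tan and Xu (2024) | $\sqrt{d_{\rm on}dH^5T}+\sqrt{c_{\rm off}dH^5T^2/N}$ | $T$ episodes |
| Tan, Fan and Wei (2024) | $\sqrt{d_{\rm on}dH^3T}+\sqrt{c_{\rm off}^2dH^3T^2/N}$ | $T$ episodes |
| Theorem 1 | $\sqrt{d_{\rm on}^2H^3T(1+d^2H/T_0)}+\sqrt{c_{\rm off}^2H^3T^2/N}$ | $T_0$ episodes |
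| Theorem 2 (lower bound) | $\sqrt{d_{\rm on}^2H^3T(1+d^2H/T_0)}$ | $T_0$ episodes |

*Table 1: Leading terms with $N$ offline episodes, for $T_0\ge d_{\rm on}^2H$. See the theorems for conditions.*

**Technical contributions.**

1. We use the saved value function as a control variate, following the reference-advantage method (Sidford et al., 2018; Zhang et al., 2020). The new task is to learn a reference whose error has quadratic variation $\tilde O(d_{\rm on}^2H^3/T_0)$ along optimal policies, with no polynomial dependence on $d$. Our exploration rule draws on Ménard et al. (2021) and Wagenmaker et al. (2022).
2. We weight each online sample by its inverse elliptical norm. Related weights appear in He et al. (2022), in Zhao et al. (2023), and as $\ell_1$ Lewis weights (Cohen and Peng, 2015). With an inequality of Pinelis (1994), they give dimension-free confidence radii that adapt to this quadratic variation.
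3. The lower bound stores a long table of bits in the covered transitions, using a Fourier encoding inspired by subspace sketch lower bounds (Y. Li et al., 2020). The uncovered transitions determine which entry matters. We hide its index by moment matching (Cai and Low, 2011), and then argue as for single-server private information retrieval (Chor et al., 1998).

## 2 Preliminaries

### 2.1 Basics of Markov decision processes

An episodic MDP has finite but arbitrarily large state and action spaces $\mathcal S,\mathcal A$, horizon $H$, initial law $\rho$, kernels $P_h$, and known rewards $r_h\in[0,1]$. Policies are Markov. For $x=(s,a)$, let $P_hf(x)$ and $\mathrm{Var}_hf(x)$ be the mean and variance of $f$ at the next state.

We use the usual value functions $V^\pi,V^*,Q^*$. Write $f(\rho)=\mathbb E_{s\sim\rho}f(s)$, $J(\pi)=V_1^\pi(\rho)$ and $J^*=V_1^*(\rho)$. The agent receives $N$ independent episodes from a behavior policy $\pi_b$ and then plays $\pi_1,\dots,\pi_T$. Its regret is $\mathrm{Reg}(T)=\sum_t(J^*-J(\pi_t))$.

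### 2.2 Linear MDPs

**Assumption 1** (Jin et al., 2020). There are known features $\phi_h(x)\in\mathbb R^d$ with $\|\phi_h(x)\|\le1$ such that $r_h$ is linear in $\phi_h$ and $P_h(\cdot\mid x)=\langle\phi_h(x),\mu_h(\cdot)\rangle$. Moreover, $\|\mu_hf\|\le\sqrt d\,\|f\|_\infty$ for all $f$.

### 2.3 Coverage and retention

We use a step-by-step form of the partition in Tan, Fan and Wei (2024).

**Assumption 2.** For each $h$, a known partition divides $\mathcal S\times\mathcal A$ into *covered* and *uncovered* pairs. The uncovered features span a space $\Phi_{{\rm on},h}$ of dimension at most $d_{\rm on}$, where $1\le d_{\rm on}\le d$. For a known $c_{\rm off}\ge1$, every covered $x$ satisfies

$$\phi_h(x)\phi_h(x)^\top\preceq c_{\rm off}\Lambda_h^b,\qquad \Lambda_h^b:=\mathbb E_{\pi_b}\big[\phi_h\phi_h^\top\mathbf 1\{\text{covered}\}\big].$$

The inverse-eigenvalue coefficient of that paper satisfies this inequality when, for example, $\pi_b$ stays in the covered set.

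**Definition 1** (Reachability). Let $c_{\rm on}\in[1,\infty]$ be the least number such that, for every $h$ and every unit vector $v\in\Phi_{{\rm on},h}$, some policy $\pi$ has $\mathbb E_\pi[\langle\phi_h,v\rangle^2\mathbf 1\{\text{uncovered}\}]\ge1/c_{\rm on}$.

**Definition 2** (Retention). A *$(T_0,B)$-learner* has unrestricted access to the offline data during its first $T_0$ episodes. It then writes a checkpoint of $B$ bits. Afterwards it may use only the checkpoint and the record of its own online episodes. The features, rewards and partition are always available.

**Further notation.** $C$ denotes absolute constants. For failure probability $\delta$, put $\iota=\log(3c_{\rm off}dH(N+1)T/\delta)$. The symbols $\lesssim$, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\iota$.

## 3 Algorithms and main results

### 3.1 Erasing the data after a warm-up

**Algorithm 1: LETHE** (full version in Appendix A)

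1. *Learn.* For at most $T_0$ episodes, use the offline data to steer toward poorly sampled uncovered directions. Compute an optimistic value function $U\ge V^*$.
2. *Extract.* Estimate $g_h\approx P_hU_{h+1}$ on covered pairs from held-out offline episodes. Save the parameters of $U$ and $g$, with error bars.
3. *Erase* the offline data.
4. Run optimistic value iteration online. On covered pairs, back up $V$ as $g_h$ plus an online estimate of $P_h(V-U_{h+1})$.

**Theorem 1** (Regret bound for LETHE). *Under Assumptions 1 and 2, for every $0\le T_0\le T$, LETHE is a $(T_0,B)$-learner with $B=O(H(d+d_{\rm on}^2)\iota)$. With probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\lesssim\sqrt{H^3T}\,\min\Big\{d,\ d_{\rm on}\sqrt{1+T_\star/T_0}\Big\}+c_{\rm off}\sqrt{\frac{H^3T^2}{N}}+d^5d_{\rm on}^4H^{10}.$$

*One may always take $T_\star=d^2d_{\rm on}^4H^8$. If $T_0\ge\tilde\Omega(c_{\rm on}d_{\rm on}^9H^{12})$, one may take $T_\star=d^2H$.*

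Up to logarithms, the retention time and the checkpoint size are independent of $N$ and $T$, and the burn-in on $T_0$ is independent of $d$. The algorithm does not need to know $c_{\rm on}$. A uniform mixture of its policies has suboptimality $\mathrm{Reg}(T)/T$.

**Computational efficiency.** LETHE uses ridge regressions, eigenvalue computations and maximization over actions. Its running time is polynomial in $d,H,|\mathcal A|,N$ and $T$.

**Proof sketch.** The warm-up estimates $V^*$ to accuracy $\Delta\approx d_{\rm on}\sqrt{H^3/T_0}$. The reference $U$ is crude, but its saved backup is as accurate as the offline data allow. The remaining task on covered pairs is $d$-dimensional, with values on the scale $\Delta$ in place of $H$. It costs $d\Delta\sqrt{HT}$ regret. This falls below the cost $d_{\rm on}\sqrt{H^3T}$ of the uncovered directions at $T_0\approx d^2H$.

### 3.2 The cost of erasing early

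**Theorem 2** (Lower bound). *Let $1\le d_{\rm on}\le d$, $0\le T_0\le T$ and $\bar B=B+d^3H^2$. Suppose that*

$$\min\{d,H\}\ge C\log^8\bar B,\qquad T\ge Cd^2\bar B\log\bar B.$$

*There is a family of MDPs with common features, rewards, partition and behavior policy that satisfies Assumptions 1 and 2 with $c_{\rm off}=d$ and $c_{\rm on}\le Cd_{\rm on}^2\log\bar B$, and has the following property. For every $N$ and every $(T_0,B)$-learner, some member has*

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{\sqrt{H^3T}}{C\log^5\bar B}\,\min\Big\{d,\ d_{\rm on}\sqrt{1+d^2H/T_0}\Big\}.$$

*The same bound divided by $T$ holds for the expected suboptimality of any policy output after $T$ episodes.*

Applying Theorem 1 with $\delta=1/T$ and $d^2T$ offline episodes gives the minimax rate.

**Corollary 1.** *Under the conditions of Theorem 2, let $N\ge d^2T$ and $B\ge CH(d+d_{\rm on}^2)\log T$. Suppose that $T_0\le d_{\rm on}^2H$ or $T_0\ge\tilde\Omega(d_{\rm on}^{11}H^{12})$. Over all instances with the coverage parameters of Theorem 2, the minimax regret of $(T_0,B)$-learners is*

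$$\tilde\Theta\Big(\sqrt{H^3T}\,\min\Big\{d,\ d_{\rm on}\sqrt{1+d^2H/T_0}\Big\}\Big).$$

*For the remaining values of $T_0$, this holds up to a factor polynomial in $d_{\rm on}$ and $H$.*

**The order of operations matters.** Take $d_{\rm on}=1$ and $T_0=0$. The lower bound is then $\tilde\Omega(d\sqrt{H^3T})$, the rate with no offline data. A single uncovered direction per step makes every small checkpoint useless in the worst case. In particular, the HYRULE guarantee cannot be obtained from its initial parameters alone, and a warm-up performed after erasure does not repair this.

**A restriction on $B$ is necessary.** A checkpoint containing $d^2T$ raw episodes lets the learner run LETHE with any retention time. A checkpoint linear in $T$ therefore escapes the lower bound.

**Proof sketch.** The covered kernel contains a table with many more than $B$ entries. One maximization over actions makes the best action at an earlier state equal to a table entry. Its index is spelled out by the optimal values of a few uncovered states. These values differ across indices by about $d_{\rm on}\sqrt{H^3/T_0}$, which is just too little to detect in $T_0$ episodes. The checkpoint is thus written without knowledge of the index, and the relevant entry must be relearned online in $\Omega(d)$ dimensions.

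## 4 Discussion, limitations and future work

Offline data in a linear MDP cannot be compressed well before the agent knows roughly which value function they will be used to back up. Once it knows this, a few vectors and one small matrix per step suffice.

The exact threshold $d^2H$ requires reachability and a dimension $d$ polynomially larger than $c_{\rm on}$, $d_{\rm on}$ and $H$. Outside this regime, our bounds on it differ by a factor of $d_{\rm on}^4H^7$. We have not optimized the burn-in terms, and we do not claim that the term involving $N$ is optimal. LETHE needs the partition and stores its online episodes. Like the standard online lower bound (D. Zhou et al., 2021), our construction uses exponentially many actions. Retention times for small action sets and for general function classes remain to be determined.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
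- Ball, Smith, Kostrikov, Levine (2023). Efficient online reinforcement learning with offline data. ICML.
- Cai, Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist.
- Chor, Goldreich, Kushilevitz, Sudan (1998). Private information retrieval. J. ACM.
- Cohen, Peng (2015). $\ell_p$ row sampling by Lewis weights. STOC.
- He, Zhou, Zhang, Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
- He, Zhao, Zhou, Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML.
- Huang, Li, Shi, Shen, Yang (2025). Augmenting online RL with offline data is all you need. arXiv:2505.13768.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- G. Li, Zhan, Lee, Chi, Chen (2023). Reward-agnostic fine-tuning. arXiv:2305.10282.
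- S. Li, Zhang (2026). Provably efficient offline-to-online value adaptation with general function approximation. arXiv:2604.13966.
- Y. Li, Wang, Woodruff (2020). Tight bounds for the subspace sketch problem with applications. SODA.
- Ménard, Domingues, Jonsson, Kaufmann, Leurent, Valko (2021). Fast active learning for pure exploration in reinforcement learning. ICML.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab.
- Sidford, Wang, Wu, Yang, Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS.
- Song, Zhou, Sekhari, Bagnell, Krishnamurthy, Sun (2023). Hybrid RL: Using both offline and online data can make RL efficient. ICLR.
- Tan, Fan, Wei (2024). Hybrid reinforcement learning breaks sample size barriers in linear MDPs. arXiv:2408.04526.
- Tan, Xu (2024). A natural extension to online algorithms for hybrid RL with limited coverage. RLC.
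- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Vijayan, Suggala, Shanmugam, Pal (2026). Regret minimization in linear bandits with offline data via extended D-optimal exploration. TMLR.
- Wagenmaker, Chen, Simchowitz, Du, Jamieson (2022). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML.
- Wagenmaker, Pacchiano (2023). Leveraging offline data in online reinforcement learning. ICML.
- Zhang, Zhou, Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS.
- Zhao, He, Zhou, Zhang, Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning. COLT.
- D. Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT.
- Z. Zhou, Peng, Li, Levine, Kumar (2024). Efficient online reinforcement learning fine-tuning need not retain offline data. arXiv:2412.07762.

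## A Unabridged version of the algorithm

Write $k=d_{\rm on}$ and $c=c_{\rm off}$, and set

$$\lambda=\frac1{dH^2},\quad \Gamma=Ck^2H^2\iota,\quad \Gamma_d=Cd^2\iota,\quad n=\Big\lfloor\tfrac12\min\{T_0,d^2k^4H^8\}\Big\rfloor,\quad M^0_h\equiv H-h+1.$$

The constants in the bonuses are sufficiently large, and the constant $C'$ below is chosen after them. For a sequence of functions $f$, put $\partial_hf=f_{h+1}(s_{h+1})-f_h(s_h)$. A superscript $i$ refers to episode $i$.

**Regression.** Fix a step $h$ and one block of the partition. Let $\psi$ equal $\phi_h$ on the block and $0$ elsewhere. Given transitions $(x_i,s_i')$ and weights $\omega_i$, put $\psi_i=\psi(x_i)$ and

$$\Sigma_t=\lambda I+\sum_{i<t}\omega_i\psi_i\psi_i^\top,\qquad w_t(x)=\|\psi(x)\|_{\Sigma_t^{-1}},\qquad \hat P_tf(x)=\psi(x)^\top\Sigma_t^{-1}\sum_{i<t}\omega_i\psi_if(s_i').$$

The regression is *ordinary* if $\omega_i=1$. It is *balanced* if $\omega_i=1/w_i(x_i)$, with $\omega_i=0$ when $\psi_i=0$.

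**Value iteration.** $\mathrm{VI}(r,\hat P,b,M)$ returns $f_{H+1}=0$ and

$$f_h(s)=\Big[\max_a\,(r_h+\hat P_hf_{h+1}+b_h)(s,a)\Big]_{[0,M_h(s)]},$$

where the brackets denote clipping. Its greedy policy plays a maximizing action. The bonus $b_h$ may depend on $f_{h+1}$.

Split the offline data into halves $\mathcal D_1,\mathcal D_2$. In Steps 1 and 2, every call to VI handles covered pairs by ordinary regression on $\mathcal D_1$, with bonus $H/n$. For those steps we specify $\hat P$ and $b$ only on uncovered pairs, and $\psi$ refers to that block.

**Subroutine** $\mathrm{Explore}(\Lambda_1,\sigma,\bar\ell)$. For $t=1,\dots,n+1$, define

$$\Lambda_{t,h}=\Lambda_{1,h}+\sum_{i<t}\frac{\psi(x_h^i)\psi(x_h^i)^\top}{\sigma_h^2(x_h^i)},\qquad \ell_{t,h}(x)=\min\Big\{1,\ \sigma_h^{-2}(x)\|\psi(x)\|^2_{\Lambda_{t,h}^{-1}}\Big\}.$$

The caller guarantees $\ell_{1,h}\le\bar\ell$. In episode $t\le n$, play the greedy policy of $W_t=\mathrm{VI}(\ell_t/\bar\ell,\hat P_t,\beta_tw_t,M^0)$. Here $\hat P_t$ is the balanced regression on the earlier episodes of this call, and

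$$\beta_{t,h}=C\Big(\sqrt{\Gamma H\textstyle\sum_{i<t}W_{t,h+1}(s^i_{h+1})}+H\Gamma\Big).$$

**Step 0.** If $n=0$ or $N<C'cd^2H\iota n^2$, set $U=\tilde U=M^0$, $g_h=M^0_{h+1}$ and $\epsilon_h=0$. Erase the data and go to Step 4.

**Step 1 (coarse reference).** Run $\mathrm{Explore}(\lambda I,1,1)$. Let $(\hat P',\Sigma',w')$ be the ordinary regression on these episodes. Set $U'=\mathrm{VI}(r,\hat P',CH\sqrt\Gamma\,w',M^0)$.

**Step 2 (sharp reference).** Let $\nu$ be the minimum of $n$ and all eigenvalues of the matrices $\Sigma_h'$ restricted to $\Phi_{{\rm on},h}$. If $\nu<C'kH^3\Gamma^2$, set $U=U'$. Otherwise put

$$\sigma_h^2=H+\big[\hat P'_h(U_{h+1}'^{\,2})-(\hat P'_hU'_{h+1})^2\big]_{[0,H^2]},\qquad \Lambda_{1,h}=\lambda I+\frac{\Sigma_h'-\lambda I}{H^2\Gamma},$$

and run $\mathrm{Explore}(\Lambda_1,\sigma,1/(kH^2\Gamma))$. Let $(\hat P'',\Sigma'',w'')$ be the regression with weight $1/(H^2\Gamma)$ on the episodes of Step 1 and weight $\sigma^{-2}$ on those of Step 2. Thus $\Sigma''=\Lambda_{n+1}$. Set $U=\mathrm{VI}(r,\hat P'',C\sqrt k\,\iota\,w'',U')$.

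**Step 3 (checkpoint).** Round the parameters of $U$ to obtain $\tilde U$ with $\|\tilde U_h-U_h\|_\infty\le1/T$. On covered pairs, let $g_h$ be the ordinary regression of $\tilde U_{h+1}$ on $\mathcal D_2$, with its weight vector rounded to accuracy $1/T$. Let $\epsilon_h$ be the following number, rounded up to a multiple of $1/T$:

$$\frac{Cc}{N}\Big(\sqrt{\iota\textstyle\sum_{i\in\mathcal D_2}(\partial_h^i\tilde U)^2}+H\iota\Big)+C\sqrt{\frac cN}+\frac1T.$$

Save $(\tilde U,g,\epsilon)$ and erase the data.

**Step 4 (fine-tuning).** Proceed in epochs of lengths $1,2,4,\dots$, stopping at episode $T$. All sums below run over the current epoch. The cap $M$ is $M^0$ in the first epoch. Afterwards it is the average of the functions $V_t$ from the previous epoch.

Put $f^{\rm off}=\tilde U$ and $f^{\rm on}=0$. For $\circ\in\{\rm off,on\}$, let $(\hat P_t^\circ,w_t^\circ)$ be the balanced regression on the covered or uncovered block, respectively. With $G^i_{h+1}$ the reward collected after step $h$ in episode $i$, define

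$$\alpha_{t,h}^2=\Gamma_dH\Big(\Big[\sum_{i<t}\big(M_{h+1}(s^i_{h+1})-G^i_{h+1}\big)\Big]_++H\sqrt{T\iota}\Big)+H^2\Gamma_d^2,$$

$$\beta^\circ_{t,h}=C\Big(\sqrt{\iota\textstyle\sum_{i<t}(\partial_h^i(M-f^\circ))^2}+\alpha_{t,h}\Big).$$

Play the greedy policy of $V_t=\mathrm{VI}(r,\hat P,b,M)$, where:

- on covered pairs, $\hat P_hV=g_h+\hat P^{\rm off}_{t,h}(V-\tilde U_{h+1})$ and $b_h=\epsilon_h+\beta^{\rm off}_{t,h}w^{\rm off}_{t,h}$;
- on uncovered pairs, $\hat P_hV=\hat P^{\rm on}_{t,h}V$ and $b_h=\beta^{\rm on}_{t,h}w^{\rm on}_{t,h}$.

## B Proof of Theorem 1

We use facts (F1)–(F4) and Lemmas 9 and 10 from Appendix D. There are polynomially many concentration events. We work on their intersection, which has probability at least $1-\delta$.

### B.1 Supersolutions

Call $f$ a *supersolution* if $f_{H+1}=0$, $0\le f_h\le H$, and $f_h(s)\ge(r_h+P_hf_{h+1})(s,a)$ for all $h,s,a$. Supersolutions dominate $V^*$, are closed under averaging, and include $M^0$.

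Define the quadratic variation $\mathcal Q_\pi(f)=\mathbb E_\pi\sum_h(\partial_hf)^2$. For every sequence $f$,

$$\mathrm{Var}_hf_{h+1}(x_h)\le\mathbb E[(\partial_hf)^2\mid x_h].\tag{1}$$

**Lemma 1.** *(a) Let $f=\mathrm{VI}(r,\hat P,b,M)$, where $M$ is a supersolution. Suppose that $|\hat P_hf_{h+1}-P_hf_{h+1}|\le b_h$ whenever $V^*_{h+1}\le f_{h+1}\le M_{h+1}$. Then $f$ is a supersolution, and its greedy policy $\pi$ satisfies*

$$f_h(s)-V_h^\pi(s)\le\mathbb E_\pi\Big[\sum_{h'\ge h}\min\{H,2b_{h'}\}\ \Big|\ s_h=s\Big].$$

*(b) For any supersolution $f$ and policy $\pi$, both $f_h(s_h)$ and $(f_h-V_h^\pi)(s_h)$ are supermartingales. From any starting state and step, $\mathcal Q_\pi(f)\le2H^2$. With $D=f-V^*$,*

$$\mathcal Q_\pi(D)\le2H(f_1(\rho)-J(\pi)),\qquad \mathcal Q_\pi(D)\le2\,\mathbb E_\pi\max_hD_h(s_h)^2+2H(J^*-J(\pi)).$$

*Proof.* (a) Use backward induction. Both $r_h+\hat P_hf_{h+1}+b_h$ and $M_h$ dominate $r_h+P_hf_{h+1}\ge0$, so $f_h$ does too. At the greedy action, $f_h-r_h-P_hf_{h+1}\le\min\{H,2b_h\}$. Sum this along $\pi$.

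(b) The supermartingale claims follow from the definition. Every real sequence with $D_{H+1}=0$ satisfies

$$\sum_h(D_{h+1}-D_h)^2=2\sum_hD_h(D_h-D_{h+1})-D_1^2.$$

Apply this to $f$. Since $f_h-f_{h+1}$ has nonnegative conditional mean, we may replace the multiplier $f_h$ by $H$. This gives $\mathcal Q_\pi(f)\le2H^2$.

Next let $\mathrm{gap}_h=V_h^*(s_h)-Q_h^*(x_h)\ge0$ and $Z_h=D_h-D_{h+1}+\mathrm{gap}_h$. Then $Z_h$ has nonnegative conditional mean, $\mathbb E_\pi\sum_h\mathrm{gap}_h=J^*-J(\pi)$, and $\mathcal Q_\pi(D)\le2\mathbb E_\pi\sum_hD_hZ_h$. Replacing the multiplier $D_h$ by $H$ gives the first displayed bound. For the second, replace it by $D_h^*=\max_{h'\le h}D_{h'}$, set $D_0^*=0$, and use

$$\sum_hD_h^*(D_h-D_{h+1})=\sum_h(D_h^*-D_{h-1}^*)D_h\le(D_H^*)^2.\qquad\square$$

### B.2 The warm-up

In this section and the next, assume that Step 0 was not triggered. By (F2), both offline regressions have $w^2\le2c/\lfloor N/2\rfloor$ on covered pairs. By Cauchy–Schwarz, their operators have norm at most $\sqrt{2c}$ in the supremum norm.

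We need two entropy bounds for the functions $W_{t,h}$, $U'_h$ and $U_h$. Every parameter below is polynomially bounded.

1. Each function is described by a constant number of vectors and matrices of dimension at most $d$, with a polynomial Lipschitz constant. It therefore lies in a data-independent class of entropy $\Gamma_d$. By Lemma 10(a), the error of its offline backup is at most $CHd\sqrt{c\iota/N}\le H/n$. So the bonus on covered pairs is valid.
2. Given $\mathcal D_1$, each function is determined by the parameters used on uncovered pairs at steps $h,\dots,H$. There are $O(k^2H)$ of these, and the Lipschitz constant is at most a polynomial times $(2c)^H$. Given $\mathcal D_1$, these functions and their squares therefore lie in classes of entropy $\Gamma$. We use these classes for the online data.

**Lemma 2** (Exploration). *After a call to* Explore*, let $L_h(s)=\max_\pi\mathbb E_\pi[\sum_{h'\ge h}\ell_{n+1,h'}\mid s_h=s]$. Then*

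$$L_1(\rho)\le\sup_\pi\mathbb E_\pi\max_hL_h(s_h)\lesssim\frac{kH+\bar\ell\,\Gamma k^2H^3}{n}.$$

*Proof.* We have $\mathrm{Var}_hW\le H\,P_hW$ for $0\le W\le H$. By (F1), applied uniformly over the class, and Lemma 10(b), the bonus $\beta_tw_t$ is valid. Hence $W_t$ is a supersolution for the reward $\ell_t/\bar\ell$.

Put $\bar W_t=W_{t,1}(\rho)$. By Lemma 1(b), $\mathbb E_\pi W_{t,h}(s_h)\le\bar W_t$ for every $\pi$. A second uniform application of (F1) gives

$$\max_h\beta_{t,h}\le C\big(\sqrt{\Gamma Hn\bar W_t}+H\Gamma\big).$$

Let $e_t=\mathbb E_{\pi_t}\sum_h(\ell_{t,h}+\min\{1,w_{t,h}\})$. By (F4), Lemma 10(b) and (F1), $\sum_te_t\le CkH\iota$. Choose $t$ with $e_t\le CkH\iota/n$. Since $\beta_{t,h}\ge H$, Lemma 1(a) gives

$$\bar W_t\le e_t/\bar\ell+2H^2/n+2e_t\max_h\beta_{t,h}.$$

Solving for $\bar W_t$ yields $\bar\ell\,\bar W_t\lesssim(kH+\bar\ell\,\Gamma k^2H^3)/n$. Also $L_1(\rho)\le\bar\ell\,\bar W_t$, because $\ell_{n+1}\le\ell_t$.

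Finally, $L_h(s_h)$ is a supermartingale in $[0,H]$ under every policy. Hence $\Pr(\max_hL_h\ge y)\le L_1(\rho)/y$. Integrating over $y\in[1/n,H]$ gives $\mathbb E_\pi\max_hL_h\le1/n+L_1(\rho)\log(nH)$. $\square$

**Lemma 3** (Quality of the reference). *$U$ is a supersolution, and*

$$\Delta^2:=\sup_\pi\mathbb E_\pi\max_h\big((U_h-V_h^*)(s_h)\big)^2\lesssim k^6H^{10}/n.$$

*If $n\ge\tilde\Omega(c_{\rm on}k^9H^{12})$, then $\Delta^2\lesssim k^2H^3/n$.*

*Proof.* **The coarse reference.** The bonus in Step 1 is valid by Lemma 10(a). Lemma 1(a) and Cauchy–Schwarz give

$$0\le U_h'(s)-V_h^*(s)\le2H^2/n+C\sqrt{H^3\Gamma L_h(s)}.$$

Lemma 2 with $\bar\ell=1$ proves the first claim for $U'$.

Let $v\in\Phi_{{\rm on},h}$ be a unit eigenvector of $\Sigma_h'$ with eigenvalue $y$. Then $\ell_{n+1,h}\ge\langle\psi,v\rangle^2\min\{1,1/y\}$, so

$$\min\{1,1/y\}\le c_{\rm on}L_1(\rho)\lesssim c_{\rm on}k^4H^5/n.$$

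Under the stated condition on $n$, it follows that $\nu\ge C'kH^3\Gamma^2$. It remains to show that whenever $\nu$ is this large, $U$ is a supersolution with $\Delta^2\lesssim k^2H^3/n$.

**The sharp reference.** Now $w'^2\le1/\nu$. Lemmas 1(a) and 10(a) imply

$$\|U_h'-V_h^*\|_\infty\le2H^2/n+CH^2\sqrt{\Gamma/\nu}\le\sqrt{H/\Gamma}.\tag{2}$$

The variance estimate has error at most $CH^2\sqrt{\Gamma/\nu}\le H$. On uncovered pairs, therefore,

$$\max\{H,\mathrm{Var}_hU'_{h+1}\}\le\sigma_h^2\le\mathrm{Var}_hU'_{h+1}+2H.\tag{3}$$

Since $\Lambda_1\succeq\Sigma'/(H^2\Gamma)$, the second call has $\ell_1\le H\Gamma/\nu\le\bar\ell$, as required.

Suppose that $V^*_{h+1}\le U_{h+1}\le U'_{h+1}$. Split the noise vector of $\hat P''_hU_{h+1}$, defined in (7), into three parts. We bound each in the $\Sigma''^{-1}$ norm.

- The episodes of Step 1 contribute at most $CH\sqrt\Gamma/(H\sqrt\Gamma)=C$, by Lemma 10(a).
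- In Step 2, the target $U'_{h+1}$ is fixed. By (3), its increments have squared $\Lambda_i^{-1}$ norm at most $H\bar\ell\le1$. Their conditional second moments sum to at most $\sum_i\ell_{i,h}(x_h^i)\le Ck\iota$. Lemma 9 bounds this part by $C\sqrt k\,\iota$.
- For the remaining target $U_{h+1}-U'_{h+1}$, the noise divided by $\sigma$ is at most $1/\sqrt\Gamma$, by (2). Applying (F3) to the features $\psi/\sigma$, uniformly over a class of entropy $O(\Gamma)$, bounds this part by $C$.

The bonus in Step 2 is thus valid, and $U$ is a supersolution. By (1), (3) and Lemma 1(b), the expected sum of $\sigma^2$ over uncovered visits is at most $4H^2$, from any state and under any policy. Since $w''=\sigma\sqrt{\ell_{n+1}}$, Lemma 1(a) and Cauchy–Schwarz give

$$U_h(s)-V_h^*(s)\le2H^2/n+C\iota\sqrt{kH^2L_h(s)},$$

where $L$ now refers to the second call. For that call, Lemma 2 gives $\mathbb E_\pi\max_hL_h\lesssim kH/n$. As $n\ge H$, the claim follows. $\square$

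### B.3 The checkpoint

**Lemma 4.** *The checkpoint has $O(H(d+k^2)\iota)$ bits. On covered pairs, $|g_h-P_h\tilde U_{h+1}|\le\epsilon_h$. Moreover, $\sum_h\epsilon_h\lesssim c\sqrt{H^3/N}+H/T$.*

*Proof.* At each step, $U'$ and $U$ each need one vector in $\mathbb R^d$, one vector in $\mathbb R^k$ and one $k\times k$ matrix. The pair $(g_h,\epsilon_h)$ needs $d+1$ more numbers. Each number takes $O(\iota)$ bits.

The function $\tilde U$ is independent of $\mathcal D_2$. Apply Lemma 9 in the fixed norm given by $(\Lambda_h^b)^\dagger$ on the range of $\Lambda_h^b$. In this norm $\|\psi_i\|^2\le c$, so the noise vector has norm at most

$$C\sqrt c\,\Big(\sqrt{\iota\textstyle\sum_i\mathrm{Var}_h\tilde U_{h+1}(x_h^i)}+H\iota\Big).$$

By (F2), its $\Sigma^{-1}$ norm is at most $C/\sqrt N$ times this, and $w\le C\sqrt{c/N}$. The error bound now follows from (7), (1) and (F1).

Lemma 1(b) and the rounding accuracy give $\mathcal Q_{\pi_b}(\tilde U)\le CH^2$. By (F1), $\sum_h\sum_i(\partial_h^i\tilde U)^2\le C(NH^2+H^3\iota)$. Use Cauchy–Schwarz over $h$ and $N\ge H$. $\square$

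### B.4 Online regret control

**Lemma 5.** *The regret in Step 4 is $\lesssim T\sum_h\epsilon_h+k\sqrt{H^3T}+d\Delta\sqrt{HT}+d^4H^3$.*

*Proof.* Fix an epoch and condition on its past. By induction over epochs, $M$ is a supersolution. The functions $V_{t,h}-M_h$ lie in a fixed class of entropy $\Gamma_d$.

By Azuma's inequality, $\sum_{i<t}(M_{h+1}(s_{h+1}^i)-G_{h+1}^i)$ is within $CH\sqrt{T\iota}$ of each of

$$\sum_{i<t}P_h(M_{h+1}-V_{h+1}^{\pi_i})(x_h^i)\quad\text{and}\quad\sum_{i<t}\mathbb E_{\pi_i}(M_{h+1}-V_{h+1}^{\pi_i})(s_{h+1}).\tag{4}$$

**The bonuses are valid.** Suppose that $V_{h+1}^*\le V_{t,h+1}\le M_{h+1}$, and write $V_t-f^\circ=(M-f^\circ)+(V_t-M)$.

The first term is fixed. By Lemma 10(b) for a single function, (1) and (F1), its regression error is at most $\frac12\beta^\circ_{t,h}w^\circ_{t,h}$. The second term satisfies

$$\mathrm{Var}_h(V_{t,h+1}-M_{h+1})\le H\,P_h(M_{h+1}-V^*_{h+1})\le H\,P_h(M_{h+1}-V^{\pi_i}_{h+1}).$$

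By Lemma 10(b) and the first sum in (4), its error is at most $C\alpha_{t,h}w^\circ_{t,h}\le\frac12\beta^\circ_{t,h}w^\circ_{t,h}$. Lemmas 4 and 1(a) now show that $V_t$ is a supersolution.

**The bonuses are small.** For epoch $j\ge0$, let $R_j=\sum_t(V_{t,1}(\rho)-J(\pi_t))$, which bounds its regret. Put $R_{-1}=H$ and $\bar R=2R_{j-1}+R_j$. By the definition of $M$,

$$\sum_i(M_1(\rho)-J(\pi_i))\le\bar R.$$

Lemma 1(b) and the second sum in (4) give

$$\alpha_{t,h}\lesssim\bar\alpha:=d\sqrt{H(\bar R+H\sqrt T)}+d^2H.$$

Write $M-\tilde U=(M-V^*)-(U-V^*)+(U-\tilde U)$. Lemma 1(b) yields

$$\sum_i\mathcal Q_{\pi_i}(M)\le2H^2T,\qquad\sum_i\mathcal Q_{\pi_i}(M-\tilde U)\le C(T\Delta^2+H\bar R+H).$$

By (F1) and Cauchy–Schwarz over $h$,

$$\sum_h\max_t\beta^{\rm on}_{t,h}\lesssim\sqrt{H^3T}+H\bar\alpha,\qquad\sum_h\max_t\beta^{\rm off}_{t,h}\lesssim\Delta\sqrt{HT}+H\bar\alpha.$$

By Lemma 10(b) and (F1), $\sum_t\mathbb E_{\pi_t}\min\{1,w^\circ_{t,h}\}$ is $O(k\iota)$ for the uncovered block and $O(d\iota)$ for the covered block. Since $\beta^\circ\ge H$, Lemma 1(a) gives

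$$R_j\lesssim T\sum_h\epsilon_h+k\sqrt{H^3T}+d\Delta\sqrt{HT}+dH\bar\alpha.$$

Apply the AM–GM inequality to the last term. We obtain $R_j\le A+(R_{j-1}+R_j)/4$, where $A\ge H$ has the order claimed in the lemma. Induction gives $R_j\le2A$, and there are $O(\iota)$ epochs. $\square$

### B.5 Putting everything together

The warm-up costs at most $2nH$. If Step 0 is not triggered, substitute Lemmas 3 and 4, together with $\Delta\le H$, into Lemma 5. The two bounds in Lemma 3 give, respectively,

$$d\Delta\sqrt{HT}\lesssim k\sqrt{H^3T}\sqrt{d^2k^4H^8/n}\qquad\text{and}\qquad d\Delta\sqrt{HT}\lesssim k\sqrt{H^3T}\sqrt{d^2H/n}.$$

If $T_0\le d^2k^4H^8$, then $n\ge T_0/3$, and these prove the two claims. For larger $T_0$, the first bound is already $\lesssim k\sqrt{H^3T}$.

If Step 0 is triggered, then $g$ is exact and Lemma 5 gives regret $\lesssim d\sqrt{H^3T}+d^4H^3$. This suffices when $n=0$. Otherwise $N\lesssim cd^2Hn^2$, and

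$$d\sqrt{H^3T}\le\frac{TH}{dn}+d^3H^2n\lesssim c\sqrt{H^3T^2/N}+d^5k^4H^{10}.\qquad\square$$

## C Proof of Theorem 2

Assume $T_0\le d^2H$ until Section C.5.

### C.1 Setup

With $k=d_{\rm on}$, set

$$p=\lfloor d/4\rfloor,\quad k'=\min\{p,\max\{1,k-1\}\},\quad H_1=\lfloor H/4\rfloor,\quad H_2=\lceil H/2\rceil,$$

$$\eta=\sqrt{\frac{H_1}{128T}},\qquad\vartheta=\frac15\sqrt{\frac{H}{T_0+k^2H}},\qquad m=\lceil\log_4(64kH)\rceil.$$

Let $\mathcal J$ be the set of vectors in $\{0,1\}^K$ with at least two ones. Here $K$ is the least even integer for which $|\mathcal J|\ge16\bar B/H_1$. Then $57\le|\mathcal J|\le80\bar B/H_1$ and $K,m\le C\log\bar B$. Choose disjoint intervals $I_1,\dots,I_K\subset[H_1+2,H/2]$, each containing $H_3=\lfloor H/(5K)\rfloor$ steps.

**Tables.** A *query* is a pair $(y,\tau)\in\{0,1\}^K\times\{0,\dots,K-1\}$. Averages and densities on queries refer to the uniform law. For $\xi\in\{\pm1\}^{\mathcal J}$, define

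$$z_\xi(y,\tau)=(-1)^{\tau+1}\sum_{j\in\mathcal J}\xi(j)(-1)^{\langle j,y\rangle}.$$

This function has mean zero and mean square $|\mathcal J|$. Let $\Xi=\{\xi:\|z_\xi\|_\infty\le2\sqrt{K|\mathcal J|}\}$. By Hoeffding's inequality and a union bound over $y$, $\Xi$ contains at least half of all tables. The assumption on $T$ ensures that $2\eta p\|z_\xi\|_\infty\le1$ on $\Xi$.

**Two priors.** Let $X$ be the average of $2m$ independent uniform signs. Conditioning on the product of the signs gives two laws $\nu_0,\nu_1$ for $X$. Their moments of order below $2m$ agree. The second difference of $i\mapsto(i-m)_+$ is a point mass, so we can label the laws to have

$$\mathbb E_{\nu_1}X_+-\mathbb E_{\nu_0}X_+=\frac{2}{m4^m}\Big|\sum_i(-1)^i\binom{2m}{i}(i-m)_+\Big|=\frac{2}{m4^m}\binom{2m-2}{m-1}\ge\frac1{4m^{3/2}}.$$

**Unknown parameters.** Draw independent tables $\xi_{h,i}$ uniformly from $\Xi$, for $h\le H_1$ and $i\le p$. Write $z_{h,i}=z_{\xi_{h,i}}$. Independently draw $j^\star$ uniformly from $\mathcal J$. Given $j^\star$, draw independent $\theta_{h,i}$ with $\theta_{h,i}/\vartheta\sim\nu_{j_l^\star}$, for $h\in I_l$ and $i\le k'$. Define

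$$u_l=\sum_{h\in I_l}\frac1H\Big(1-\frac1H\Big)^{h-\min I_l}\sum_i(\theta_{h,i})_+\in[0,1/5].$$

Then $\mathbb E[u_l\mid j^\star]=u_0+\gamma j^\star_l$ for known constants $u_0$ and $\gamma$, and

$$\gamma\ge\frac{H_3k'\vartheta}{8Hm^{3/2}},\qquad\mathrm{Var}(u_l\mid j^\star)\le\frac{H_3k'\vartheta^2}{H^2}\le\frac{64m^3}{H_3}\gamma^2.\tag{5}$$

**Dynamics.** The states are a *hub*, the queries, $K$ *gates*, and two absorbing states, *good* and *bad*. Actions are $a\in\{0,1\}^p$, and we write $\varepsilon_i=2a_i-1$. An episode starts at the hub with probability $1/2$. Otherwise it starts uniformly among the gates and absorbing states.

- At a step $h\le H_1$, the hub stays in place with probability $1-1/H$. Otherwise it moves to a query drawn with density $1+\eta\sum_i\varepsilon_iz_{h,i}$.
- At a query $(y,\tau)$ and a step $h\le H_1+1$, the choice $a_1=1$ leads to gate $l$ with probability $y_l/K$. The remaining probability is split equally between good and bad. The choice $a_1=0$ leads to good with probability $\frac12+(u_0\|y\|_1+\gamma\tau)/K$, and otherwise to bad.
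- At later steps, the hub and the queries move to bad.
- Gate $l$ stays in place, except that at each $h\in I_l$ it resolves with probability $1/H$. It then moves to good with probability $\frac12+\sum_{i\le k'}a_i\theta_{h,i}$, and otherwise to bad.

Rewards are paid only in the last $H_2$ steps. They equal $1$ at good, $1/2$ at gates, and $0$ elsewhere. The uncovered pairs are those at gate $l$ and a step $h\in I_l$ with $(a_1,\dots,a_{k'})\ne0$. The behavior policy acts uniformly at the hub and plays $0$ elsewhere.

**Linearity.** Choose orthonormal vectors $e_0,\dots,e_p$ and $e'_1,\dots,e'_{k'}$, together with one vector $f_s$ for each gate or absorbing state $s$. The features, multiplied by $\sqrt2$, are:

- $e_0+p^{-1/2}\sum_i\varepsilon_ie_i$ at the hub, for $h\le H_1$;
- $f_s$ at a gate or absorbing state $s$, plus $k'^{-1/2}\sum_{i\le k'}a_ie_i'$ when $s$ is gate $l$ and $h\in I_l$;
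- $\sum_sP_h(s\mid x)f_s$ at every other pair $x$.

These features are known, and the rewards and kernels are linear in them. For $\|f\|_\infty\le1$, each of the $K+3$ coordinates $e_0,f_s$ contributes at most $2$ to $\|\mu_hf\|^2$. The others contribute at most $(2p^2\eta^2|\mathcal J|+8k'^2\vartheta^2)/H^2\le1$ in total. So Assumption 1 holds.

**Coverage.** Under every policy, the hub has probability at least $3/8$ at steps $h\le H_1$. Each gate or absorbing state has probability at least $1/(4K+8)$ at every step. Assumption 2 therefore holds with coefficient $\max\{8(p+1)/3,\,4K+8\}\le d$.

The uncovered features span one dimension if $k'=1$, and $k'+1\le k$ dimensions otherwise. In the latter case, each basis vector of the span is a combination of at most three uncovered features, with coefficients $O(\sqrt k)$. Every unit vector in the span thus has inner product of size $\Omega(1/k)$ with some uncovered feature. Hence $c_{\rm on}\le Ck^2K$.

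### C.2 The optimal action reads one table entry

At steps $h\le H_1+1$, the optimal value of a query is $H_2v(y,\tau)$, where

$$v(y,\tau)=\frac12+\frac1K\max\{\langle y,u\rangle,\ u_0\|y\|_1+\gamma\tau\}.$$

Put $\kappa_{h,i}=\mathbb E_{y,\tau}[z_{h,i}v]$. At the hub, for $h\le H_1$,

$$V_h^*-Q_h^*(a)=\frac{2H_2\eta}{H}\sum_i|\kappa_{h,i}|\,\mathbf 1\{\varepsilon_i\kappa_{h,i}<0\}.\tag{6}$$

**Lemma 6.** *For each $h,i$, we have $\xi_{h,i}(j^\star)\,\kappa_{h,i}\ge\gamma/(8K^2)$ with probability at least $15/16$.*

*Proof.* First replace $u$ by its conditional mean. Then $v$ becomes

$$\bar v=\frac12+\frac{u_0\|y\|_1}K+\frac\gamma K\max\{\langle y,j^\star\rangle,\tau\}.$$

For an integer $0\le t\le K$, pairing consecutive values of $\tau$ gives

$$\sum_{\tau=0}^{K-1}(-1)^{\tau+1}\max\{t,\tau\}=\frac K2-\Big\lceil\frac t2\Big\rceil=\frac{K-t}2-\frac14+\frac{(-1)^t}4.$$

Characters indexed by $\mathcal J$ are orthonormal, and they are orthogonal to affine functions of $y$. Consequently $\mathbb E_{y,\tau}[z_{h,i}\bar v]=\gamma\,\xi_{h,i}(j^\star)/(4K^2)$.

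Next, $\|v-\bar v\|_\infty\le K^{-1}\sum_l|u_l-\mathbb E[u_l\mid j^\star]|$. The table is independent of $v-\bar v$, and its law is at most twice the uniform law on all tables. Bessel's inequality and (5) give

$$\mathbb E\Big[\big(\mathbb E_{y,\tau}[z_{h,i}(v-\bar v)]\big)^2\Big]\le128m^3\gamma^2/H_3.$$

Since $H\ge CK^5m^3$, Chebyshev's inequality finishes the proof. $\square$

### C.3 The checkpoint is written without the index

We bound the average loss under the prior, so we may fix the learner's random seed. Give the learner all the tables during its first $T_0$ episodes. They determine the covered kernel and the law of the offline data.

Let $Z$ consist of the checkpoint and the record of these episodes. The record takes at most $dHT_0$ bits, so $Z$ takes at most $\bar B$ bits.

**Lemma 7.** *Fix the tables. For every $j\in\mathcal J$, the law of $Z$ given $j^\star=j$ is within total variation $1/16$ of its law when $\theta$ is generated from the zero index.*

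*Proof.* Fix all entries of $\theta$ but one, and call that entry $t$. The likelihood ratio of $Z$ relative to $t=0$ is

$$\mathcal L(t)=\prod_{e\le T_0}(1+t\zeta_e),$$

where the $\zeta_e$ are martingale differences under $t=0$. A gate resolves with probability $1/H$, and its success probability lies in $[0.3,0.7]$. Hence $\mathbb E[\zeta_e^2\mid\text{past}]\le5/H$. For every complex $t$, it follows that

$$\mathbb E|\mathcal L(t)|^2\le\exp(5|t|^2T_0/H).$$

Write $\mathcal L(t)=\sum_r\mathcal L_rt^r$. Cauchy's formula on the circle $|t|=2\vartheta$ gives $\mathbb E|\mathcal L_r|\le2(2\vartheta)^{-r}$. Changing the prior of $t/\vartheta$ from $\nu_0$ to $\nu_1$ thus changes the law of $Z$ by at most $\sum_{r\ge2m}2^{1-r}=4^{1-m}$ in total variation. Change the entries one at a time. There are at most $kH$ of them. $\square$

Given the tables, $j^\star$ and $Z$, the posterior of $\theta$ is proportional to its prior given $j^\star$ times the probabilities of the recorded gate transitions. This posterior does not depend on the tables.

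Define an auxiliary law $\mathbb Q$ as follows:

1. Generate the tables and $Z$ using the zero index.
2. Draw $j^\star$ uniformly from $\mathcal J$, independently.
3. Redraw $\theta$ from its posterior given $(j^\star,Z)$, and run the remaining episodes.

By Lemma 7, $\mathbb Q$ is within total variation $1/16$ of the true law.

### C.4 The entry cannot be recovered

Let $\pi$ be the policy of any fixed episode after $T_0$, or the output policy. Let $\varepsilon_{h,i}$ be the $i$-th sign of an action drawn from $\pi$ at the hub at step $h$.

**Lemma 8.** *For each $i\le p$, we have $H_1^{-1}\sum_{h\le H_1}\mathbb Q\big(\varepsilon_{h,i}\ne\xi_{h,i}(j^\star)\big)\ge1/4$.*

*Proof.* Let $\xi^i=(\xi_{h,i})_{h\le H_1}$, and let $\xi^{-i}$ denote the other tables. We construct one sample $Y$ that can drive the learner for every value of $j^\star$.

For each of $T$ fresh episodes, $Y$ records whether the episode starts at the hub and the step $h$, if any, at which it moves to a query. The law of these variables does not depend on the actions. In addition, $Y$ records one draw from the density $1+2\eta z_{h,i}$. Bounding relative entropy by $\chi^2$-divergence from the uniform law gives

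$$I(\xi^i;Y\mid\xi^{-i})\le4\eta^2|\mathcal J|T=H_1|\mathcal J|/32\quad\text{nats}.$$

The entropy of $\xi^i$ given $(Z,Y,\xi^{-i})$, in bits, is therefore at least

$$H_1(|\mathcal J|-1)-\bar B-\frac{H_1|\mathcal J|}{32\ln2}\ge0.87\,H_1|\mathcal J|.$$

Given $(Z,Y,\xi^{-i})$ and any $j\in\mathcal J$, we can simulate the remaining episodes under $\mathbb Q(\cdot\mid j^\star=j)$. First draw $\theta$ from its posterior. The query density is the equal mixture of

$$1+2\eta\sum_{i'\ne i}\varepsilon_{i'}z_{h,i'}\qquad\text{and}\qquad1+2\eta\,\varepsilon_iz_{h,i}.$$

The first component is known. For the second, use the draw in $Y$, flipping the last binary digit of $\tau$ if $\varepsilon_i=-1$. Every other transition is known given $\theta$.

Run this simulation for each $j$, and use the resulting $\varepsilon_{h,i}$ as a guess for $\xi_{h,i}(j)$. The average error probability $\bar e$ of these guesses is the quantity in the lemma. By Fano's inequality and concavity, the conditional entropy above is at most $H_1|\mathcal J|\,h_2(\bar e)$, where $h_2$ is binary entropy. Since $h_2(1/4)<0.82$, we have $\bar e\ge1/4$. $\square$

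By Lemmas 6–8, the events $\varepsilon_{h,i}\ne\xi_{h,i}(j^\star)$ and $\xi_{h,i}(j^\star)\kappa_{h,i}\ge\gamma/(8K^2)$ occur together with average probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$. The hub has probability at least $3/8$, so (6) and (5) imply

$$\mathbb E[J^*-J(\pi)]\ge\frac{\eta\gamma H_1p}{CK^2}\ge\frac{d\sqrt{H^3/T}}{C\log^5\bar B}\sqrt{\frac{k^2H}{T_0+k^2H}}.$$

At least $T/2$ episodes follow the erasure, so the expected regret is at least $T/2$ times this bound.

### C.5 Putting everything together

It remains to prove a bound of order $k\sqrt{H^3T}$ for every $T_0$. This is the argument of D. Zhou et al. (2021), applied to the gates.

Use the same MDP with $K=6$ and $\eta=u_0=\gamma=0$. Draw each $\theta_{h,i}$ uniformly from $\{\pm\vartheta\}$, where now $\vartheta=\frac15\sqrt{H/T}$. Over $T$ episodes, the calculation in Lemma 7 gives $\mathbb E(\mathcal L(\pm\vartheta)-1)^2\le e^{1/5}-1\le1/4$. The two signs thus yield laws within total variation $1/2$.

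Every policy of the learner therefore chooses $a_i$ wrongly at step $h$ with probability at least $1/4$. Each mistake costs at least $\vartheta/2$, and the gate has probability at least $1/32$. There are $\Omega(kH)$ pairs $(h,i)$, so the expected suboptimality is $\Omega(k\sqrt{H^3/T})$.

This proves the theorem when $T_0>d^2H$. Otherwise choose whichever family gives the larger bound, and use

$$\max\Big\{k,\ d\sqrt{\frac{k^2H}{T_0+k^2H}}\Big\}\ge\frac12\min\Big\{d,\ k\sqrt{1+d^2H/T_0}\Big\}.\qquad\square$$

## D Miscellaneous lemmas

A class has *entropy* $\Gamma\ge\iota$ if it has a supremum-norm cover of radius $1/(N+T)$ and size $e^\Gamma$. In this appendix $\Gamma$ is arbitrary. We use four standard facts.

- **(F1) Multiplicative Chernoff bound.** Let $Y_i\in[0,R]$ be adapted, with conditional means $\bar Y_i$. With probability at least $1-2e^{-x}$, for all $t$, each of $\sum_{i\le t}Y_i$ and $\sum_{i\le t}\bar Y_i$ is at most twice the other plus $2Rx$.
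- **(F2) Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $\psi_i\in\mathbb R^d$ be i.i.d., with $\Lambda=\mathbb E\psi_i\psi_i^\top$ and $\psi_i\psi_i^\top\preceq c\Lambda$. Then $\sum_{i\le t}\psi_i\psi_i^\top\succeq t\Lambda/2$ with probability at least $1-de^{-t/(8c)}$.
- **(F3) Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\psi_i$ be predictable, let $\eta_i$ be martingale differences bounded by $R$, and put $A_t=A_1+\sum_{i<t}\psi_i\psi_i^\top$ with $A_1\succ0$. With probability at least $1-e^{-x}$, for all $t$, $\|\sum_{i<t}\psi_i\eta_i\|^2_{A_t^{-1}}\le R^2(2x+\log(\det A_t/\det A_1))$.
- **(F4) Elliptical potential.** In the same notation, $\sum_{i<t}\min\{1,\|\psi_i\|^2_{A_i^{-1}}\}\le2\log(\det A_t/\det A_1)$.

**Lemma 9** (Pinelis's inequality with shrinking norms). *Let $\|\cdot\|_i$ be predictable Euclidean norms that do not increase with $i$. Let $X_1,\dots,X_n$ be martingale differences with $\|X_i\|_i\le R$. Put $v_t=\sum_{i\le t}\mathbb E[\|X_i\|_i^2\mid\text{past}]$. For $x\ge1$, with probability at least $1-2(1+\log_2n)e^{-x}$,*

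$$\Big\|\sum_{i\le t}X_i\Big\|_t\le C(\sqrt{v_tx}+Rx)\qquad\text{for all }t\le n.$$

*Proof.* Let $F(z)=\cosh(a\|z\|)$, where $aR\le1/2$. In orthonormal coordinates, $\nabla^2F\preceq a^2F\cdot I$. Also $F(z+sX)\le e^{1/2}F(z)$ for $s\in[0,1]$ and $\|X\|\le R$. For centered $X$, Taylor's formula gives $\mathbb EF(z+X)\le F(z)\exp(a^2\mathbb E\|X\|^2)$.

Since the norms do not increase, $\cosh(a\|\sum_{i\le t}X_i\|_t)\,e^{-a^2v_t}$ is a supermartingale. By Ville's inequality, the norm is at most $av_t+x/a$ for all $t$, except with probability $2e^{-x}$. Take a union bound over $a=2^{-j}/R$ for $1\le j\le1+\log_2n$, and optimize using $v_t\le nR^2$. $\square$

For any regression in Appendix A, define the noise vector $S_t(f)=\sum_{i<t}\omega_i\psi_i(f(s_i')-P_hf(x_i))$. On the block, $\hat P_tf-P_hf=\psi^\top\Sigma_t^{-1}(S_t(f)-\lambda\mu_hf)$. Therefore

$$|\hat P_tf-P_hf|\le w_t\big(\|S_t(f)\|_{\Sigma_t^{-1}}+\|f\|_\infty/H\big).\tag{7}$$

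**Lemma 10.** *Suppose that the block spans at most $q$ dimensions. Fix a class of entropy $\Gamma$ whose functions are bounded by $R\ge1$. With high probability, the following hold for all $t$ and all $f$ in the class.*

*(a) For ordinary regression, $\|S_t(f)\|_{\Sigma_t^{-1}}\le CR\sqrt{q\iota+\Gamma}$.*

*(b) For balanced regression,*

$$\|S_t(f)\|_{\Sigma_t^{-1}}\le C\Big(\sqrt{\Gamma\textstyle\sum_{i<t}\mathrm{Var}_hf(x_i)}+R\Gamma\Big),\qquad\sum_{i<t}\min\{1,w_i(x_i)\}\le Cq\iota.$$

*Proof.* For (a), apply (F3) to each element of the cover. For the first part of (b), apply Lemma 9 instead, using $\|\omega_i\psi_i\|_{\Sigma_i^{-1}}\le1$. Passing from the cover to the class changes both the norm of $S_t(f)$ and the square root of the variance sum by $O(1)$.

For the last claim, $w_t(x_t)\ge\|\psi_t\|/\sqrt{\|\Sigma_t\|}$ implies $\|\Sigma_{t+1}\|\le\|\Sigma_t\|+\sqrt{\|\Sigma_t\|}$. Hence $\|\Sigma_t\|\le t^2$. Apply (F4) to the vectors $\sqrt{\omega_i}\,\psi_i$, whose squared $\Sigma_i^{-1}$ norms equal $w_i(x_i)$. The resulting bound is $2q\log(t^2/\lambda)$. $\square$
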